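\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\wh}{\widehat}
\newcommand{\Probe}{\mathsf{probe}}
\newcommand{\Load}{\mathsf{load}}
\newcommand{\Write}{\mathsf{write}}
\newcommand{\Clear}{\mathsf{clear}}
\newcommand{\Halt}{\mathsf{halt}}
\newcommand{\Bulk}{\mathsf{bulk}}
\newcommand{\Driver}{\mathsf{driver}}
\newcommand{\vin}{v_{\mathrm{in}}}

\title{The Price of Non-Smoothness for Gradient Descent\\ on Separable Data}
\author{Claude}
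\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{SK23} determined the risk of gradient descent on separable data for smooth losses. We ask how much of their result survives without smoothness, where norm-based analysis gives only a $1/\sqrt n$ rate. For the hinge loss we show that the worst-case risk of averaged gradient descent is
$\Theta\big(1/(\gamma^2\eta T)+\log n/(\gamma^2 n)\big)$,
where $T$ is the number of steps, $\eta\le 1$ the step size, $\gamma$ the margin, and $n\ge\mathrm{poly}(1/\eta\gamma)$ the sample size. Rounding the corner of the hinge removes the logarithm, so smoothness is worth exactly a factor of $\log n$. The lower bound comes from a distribution on which gradient descent, started at the origin, finds the examples that are missing from its sample and lowers their margins one by one. The upper bound extends to every convex, decreasing Lipschitz loss and every step size. It follows from a uniform convergence bound for nonnegative combinations of the training examples, which we prove using majorizing measures.
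\end{abstract}

\section{Introduction}

Gradient descent (GD) generalizes on linearly separable data even when it is run without regularization. \citet{Soudry18} explained this for exponentially tailed losses through convergence to the maximum-margin direction, and \citet{Shamir21} and \citet{SK22} gave finite-time guarantees. \citet{SK23} then treated all convex, decreasing, $\beta$-smooth losses at once. After $T$ steps of size $\eta\le 1/2\beta$ on $n$ examples with margin $\gamma$, they bound the risk by
\begin{equation}\label{eq:SK}
O\Big(\frac{r^2}{\gamma^2\eta T}+\frac{\beta r^2\log^3 n}{\gamma^2 n}\Big),
\end{equation}
where $r$ is determined by $\gamma^2\eta T$ and the tail of the loss. They also prove nearly matching lower bounds. Their upper bound uses only that the output has small norm and small empirical risk; the optimistic rates of \citet{SST10} do the rest.

Smoothness is the one regularity assumption left in this result, and it excludes the hinge loss $\max\{0,1-u\}$. The proof cannot do without it, as a variant of an example of \citet{SST10} shows. Let $\gamma\le\frac12$, and let the label-signed examples be $\gamma e_0+\frac12e_i$ with $i$ uniform in $[2n]$. The predictor
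\begin{equation}\label{eq:example}
w=\frac1\gamma e_0-\frac{1}{\gamma\sqrt{2n}}\sum_{i\text{ not sampled}}e_i
\end{equation}
has norm at most $\sqrt2/\gamma$ and zero empirical hinge loss, but its risk is at least $1/(6\gamma\sqrt n)$. Stability arguments do not help at constant step sizes either, since non-smooth gradient steps can be expansive \citep{BFGT20}. To our knowledge, the risk of GD with step size $\eta=1$ on the hinge loss was known only to lie between the orders $1/n$ and $1/\sqrt n$.

\subsection{Our contributions}

We show that the answer is $\log n/n$. For every convex, decreasing, $G$-Lipschitz loss and $\eta\le r/G$, the average iterate of GD has risk
\begin{equation}\label{eq:ours}
O\Big(\frac{r^2}{\gamma^2\eta T}+\frac{Gr\log n}{\gamma^2 n}\Big).
\end{equation}
For the hinge loss, where $G=r=1$, we prove a matching lower bound, logarithm included. Table~\ref{tab} lists some special cases.

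\begin{table}[t]
\centering\small
\begin{tabular}{ll}
\toprule
\bfseries Loss (convex, decreasing, $1$-Lipschitz) & \bfseries Risk of averaged GD\\
\midrule
hinge & $\displaystyle\Theta\Big(\frac1{\gamma^2T}+\frac{\log n}{\gamma^2n}\Big)$\\[2ex]
hinge with a rounded corner & $\displaystyle O\Big(\frac1{\gamma^2T}+\frac{1}{\gamma^2n}\Big)$\\[2ex]
any loss with tail $e^{-u}$ & $\displaystyle O\Big(\frac{\log^2T}{\gamma^2T}+\frac{\log T\log n}{\gamma^2n}\Big)$\\[2ex]
any loss with tail $u^{-\alpha}$ & $\displaystyle O\Big((\gamma^2T)^{-\frac{\alpha}{\alpha+2}}+\frac{(\gamma^2T)^{\frac1{\alpha+2}}\log n}{\gamma^2n}\Big)$\\
\bottomrule
\end{tabular}
\caption{Worst-case expected risk for $\eta=1$ and $T\ge 3/\gamma^2$. Only the second row uses smoothness. The lower bound in the first row assumes $\gamma\le1/16$ and $n\ge\mathrm{poly}(1/\gamma)$.}
\label{tab}
\end{table}

The lower bound concerns ordinary full-batch GD, with a fixed step size and zero initialization. A coupon-collector argument easily gives a distribution whose sample misses many atoms of mass about $\log n/n$, and hence \emph{some} predictor that does badly on them. The difficulty is to make GD find these atoms, which form a polynomially small fraction of the candidates. A standard stability argument shows that this is impossible once the corner of the hinge is rounded over a window of width $\eta$ (Appendix~\ref{app:smooth}). We use the corner to make GD execute a sequential program that searches for the missing atoms.

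The upper bound adds a third property to the two used by \citet{SK23}: the iterates are \emph{nonnegative combinations of the training examples}. This rules out \eqref{eq:example}. On separable data it also turns a bound on the Euclidean norm into a bound on the sum of the coefficients, and we show that this suffices for a fast rate with any Lipschitz loss. As a by-product, the second term of \eqref{eq:ours} is linear in $r$, while that of \eqref{eq:SK} is quadratic. \citet{SK23} asked whether a Lipschitz condition permits such a gain.

Our lower bound is asymptotic, and its constants and exponents are far from optimized. It covers the hinge loss and its rescalings, which is enough to show that \eqref{eq:ours} is optimal as a function of its parameters. We do not claim that every non-smooth loss incurs the logarithm.

\paragraph{Summary of contributions.}
\begin{itemize}
\item Section~\ref{sec:upper} gives a high-probability fast rate for GD with no smoothness assumption and no restriction on the step size. The underlying uniform convergence bound applies to any method whose updates add nonnegative multiples of training examples.
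\item Section~\ref{sec:lower} gives our main result, a lower bound for GD on the hinge loss that matches this rate up to a universal constant for all $T\ge1/(\gamma^2\eta)$.
\end{itemize}

\subsection{Additional related work}

\paragraph{Gradient methods for linear prediction.}
For Lipschitz losses, a norm bound and Rademacher contraction \citep{BM02} give a generalization gap of order $Gr/(\gamma\sqrt n)$. Square-root rates for unprojected methods appear in \citet{ALS22} and \citet{Tel22}. The multiclass extension of \eqref{eq:SK} by \citet{SK25} again assumes smoothness. The Perceptron and the hard-margin SVM have classification error $O(1/\gamma^2n)$ because they are stable compression schemes \citep{HK21}. That argument does not cover full-batch GD, whose first step already uses every example.

\paragraph{Fast rates and covering numbers.}
Our proof covers a convex hull first in the Euclidean norm and then in the maximum norm over the sample. Factorizations of this kind are classical for entropy numbers \citep{WSS00}. The construction of covers from mistake bounds is due to \citet{Zhang02}, and symmetrization for sample-dependent classes appears in \citet{CEHS02}. Related relative-error bounds for regularized Lipschitz losses are studied in the coreset literature \citep{AP24,AMOP26}. Adding up worst-case covering numbers over all scales would give $\log^2n$ in \eqref{eq:ours}. We remove the extra logarithm with the majorizing measure theorem.

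\paragraph{Lower bounds.}
\citet{GKL20} show that there can \emph{exist} a large-margin predictor with classification error $\Omega(\log n/\gamma^2n)$, and \citet{LS25} give tight uniform margin bounds. In general stochastic convex optimization, non-smoothness can steer GD toward directions missed by the sample \citep{AKL21,Livni24,SSK25}. We borrow this broad strategy, but those constructions design the loss function, whereas we may choose only the distribution of the examples. \citet{CRW19} simulate computations by online gradient descent for soft-margin SVMs, using a prescribed sequence of examples. Here the sample is i.i.d.\ and all of it is presented at every step.

\section{Problem Setup}

We identify a labeled example $(x,y)$ with $z=yx\in\R^d$, and let $\D$ be the distribution of $z$.

\begin{assumption}[margin]\label{ass}
There are a unit vector $w^*$ and $\gamma>0$ such that $\|z\|\le1$ and $w^*\cdot z\ge\gamma$ almost surely.
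\end{assumption}

For a loss $\ell$ and an i.i.d.\ sample $S=(z_1,\dots,z_n)$ with $n\ge2$, the risk and the empirical risk are
\[
L(w)=\E_{z\sim\D}\,\ell(w\cdot z),\qquad \wh L(w)=\frac1n\sum_{i=1}^n\ell(w\cdot z_i).
\]

\subsection{Loss functions}

Let $\mathcal L_G$ be the class of nonnegative, convex, nonincreasing, $G$-Lipschitz functions on $\R$. The tail of the loss enters through one number.

\begin{definition}[admissible radius]
A number $r\ge0$ is \emph{admissible} if $\gamma^2\eta T\,\ell(r)\le r^2$. We write $\bar r=r+\eta G$.
\end{definition}

\citet{SK23} assume $\ell\le\phi$ on $[0,\infty)$ for a tail function $\phi$, and use $r=\phi^{-1}(\varepsilon)$ with $\gamma^2\eta T\le r^2/\varepsilon$. This choice is admissible. For the hinge loss, $r=1$ is admissible for every $T$.

\subsection{Gradient Descent}

Fix a subgradient $\ell'(u)$ at each $u$. For the hinge loss we take $\ell'(1)=0$. GD starts from $w_1=0$ and iterates
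\[
w_{t+1}=w_t-\frac\eta n\sum_{i=1}^n\ell'(w_t\cdot z_i)\,z_i .
\]
The average iterate is $\bar w_T=\frac1T\sum_{t=1}^Tw_t$.

\section{Risk Upper Bounds}\label{sec:upper}

\begin{theorem}\label{thm:upper}
There is a universal constant $K$ such that the following holds under Assumption~\ref{ass}. Let $\ell\in\mathcal L_G$, $\eta>0$, $T\ge1$ and $\delta\in(0,1)$, and let $r$ be admissible. With probability at least $1-\delta$,
\[
L(\bar w_T)\le\frac{36\,\bar r^2}{\gamma^2\eta T}+\frac{KG\bar r\,\big(\log n+\gamma\log\frac1\delta\big)}{\gamma^2n}.
\]
The same bound holds for the iterate among $w_1,\dots,w_T$ with the smallest empirical risk.
\end{theorem}

We first prove uniform convergence over combinations of training examples whose coefficients have a small sum. We then check that GD produces such combinations.

\subsection{Uniform Convergence Using Majorizing Measures}

The next proposition needs neither convexity nor separability.

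\begin{proposition}\label{prop:uc}
Let $\ell\ge0$ be $G$-Lipschitz, let $\|z\|\le1$ almost surely, and let $A\ge B>0$. With probability at least $1-\delta$, every $w=\sum_ia_iz_i$ with $\sum_i|a_i|\le A$ and $\|w\|\le B$ satisfies
\[
L(w)\le24\,\wh L(w)+\frac{K_1G\,\big(A\log n+B\log\frac1\delta\big)}{n},
\]
where $K_1$ is a universal constant.
\end{proposition}

We use the majorizing measure theorem in the following form.

\begin{proposition}[\citealp{Tal87}; see \citealp{Tal14}, Theorem 2.4.1]\label{prop:mm}
For every nonempty compact $W\subset\R^d$ there are nonempty sets $W_s\subseteq W$, $s\ge0$, with $|W_s|\le2^{2^s}$ and
\[
\sup_{w\in W}\sum_{s\ge0}2^{s/2}\operatorname{dist}(w,W_s)\le K_0\,\E\sup_{w\in W}g\cdot w .
\]
Here $g$ is a standard Gaussian vector and $K_0$ is a universal constant.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:uc}]
Scale so that $G=1$. Clip the argument of $\ell$ to $[-B,B]$ and subtract the minimum of the resulting function. It suffices to prove the claim for this new loss, which is $1$-Lipschitz and takes values in $[0,2B]$.

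Draw $x_1,\dots,x_{2n}$ i.i.d.\ from $\D$. For each $i\le n$, a fair coin sends one of $x_i,x_{n+i}$ to $S$ and the other to a ghost sample $S'$, whose empirical risk we denote by $\wh L'$. Until the last step we condition on $x_1,\dots,x_{2n}$. The set
\[
W=\Big\{w=\sum_{i\le2n}a_ix_i:\ \sum_i|a_i|\le A,\ \|w\|\le B\Big\}
\]
does not depend on the coins, and it contains every predictor in the statement. Moreover, $\E\sup_{w\in W}g\cdot w\le A\,\E\max_i|g\cdot x_i|\le A\sqrt{2\Lambda}$, where $\Lambda=\log(8n)$. Take the sets $W_s$ from Proposition~\ref{prop:mm}.

\emph{Covers.} Let $\alpha_j=2^{-j}B$ for $0\le j\le J=\lceil\log_2n\rceil$. Let $V_{j,s,k}$ consist of the vectors obtained by adding $k$ terms of the form $\pm\alpha_jx_i$ to an element of $W_s$. Then $|V_{j,s,k}|\le2^{2^s}(4n)^k$.

Fix $w\in W$ and write $d_s=\operatorname{dist}(w,W_s)$. For all $j$ and $s$ there are $k\le d_s^2/\alpha_j^2$ and $v\in V_{j,s,k}$ such that
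\begin{equation}\label{eq:approx}
|(w-v)\cdot x_i|\le\alpha_j\qquad\text{for all }i\le2n .
\end{equation}
To find $v$, start from the point of $W_s$ nearest to $w$. While some $i$ violates \eqref{eq:approx}, add $\alpha_j\operatorname{sign}((w-v)\cdot x_i)\,x_i$ to $v$. Each addition lowers $\|w-v\|^2$ by at least $\alpha_j^2$.

\emph{A union bound.} For a fixed $I\subseteq[2n]$, let $N_I$ and $N'_I$ count the indices of $I$ sent to $S$ and to $S'$. Each pair contributes to $\E e^{(N_I'-2N_I)/3}$ a factor equal to $1$, $e^{-1/3}$ or $\frac12(e^{1/3}+e^{-2/3})$. All three are at most $1$, so $\Pr(N_I'>2N_I+3x)\le e^{-x}$. Apply this to $I=\{i:\ell(v\cdot x_i)>2\alpha_j\}$ for every $v\in V_{j,s,k}$, with
\[
x=2^{s+1}+k\Lambda+j+\log(4/\delta).
\]
The total failure probability is at most $\frac\delta4\sum_je^{-j}\sum_se^{-2^s}\sum_k2^{-k}\le\delta/2$. Suppose that no failure occurs. Under \eqref{eq:approx}, the set $I$ contains every $i$ with $\ell(w\cdot x_i)>3\alpha_j$, and only indices with $\ell(w\cdot x_i)>\alpha_j$. Hence, for all $w\in W$ and all $j$,
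\begin{equation}\label{eq:count}
\#\{z\in S':\ell(w\cdot z)>3\alpha_j\}\le2\,\#\{z\in S:\ell(w\cdot z)>\alpha_j\}+6H_j+3j+3\log\tfrac4\delta,
\end{equation}
where $H_j=\min_s\,(2^s+\Lambda d_s^2/\alpha_j^2)$.

\emph{Summing over scales.} Let $s(j)$ be the least $s$ with $\Lambda d_s^2/\alpha_j^2\le2^s$, so that $H_j\le2^{s(j)+1}$. If $s(j)=s+1$, then $\alpha_j<\sqrt\Lambda\,2^{-s/2}d_s$. The $\alpha_j$ with this property sum to at most twice that bound. Therefore
\begin{equation}\label{eq:scales}
\sum_j\alpha_jH_j\le4B+8\sqrt\Lambda\sum_{s\ge0}2^{s/2}d_s\le4B+12K_0A\Lambda .
\end{equation}
Every $x\in[0,2B]$ satisfies
\[
x\le3\alpha_J+\sum_j3\alpha_j\mathbf 1\{x>3\alpha_j\}
\qquad\text{and}\qquad
\sum_j\alpha_j\mathbf 1\{x>\alpha_j\}\le2x .
\]
Multiply \eqref{eq:count} by $3\alpha_j$, sum over $j$, and use \eqref{eq:scales} and $n\alpha_J\le B\le A$. This shows that, with probability at least $1-\delta/2$,
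\begin{equation}\label{eq:ghost}
\wh L'(w)\le12\wh L(w)+\Gamma/n\qquad\text{for all }w\in W,
\end{equation}
where $\Gamma=\frac12K_1(A\log n+B\log\frac1\delta)$. We take $K_1$ large enough that also $\Gamma\ge8B$.

\emph{Removing the ghost sample.} Suppose that for a given $S$ some $w$ violates the proposition, that is, $L(w)>24\wh L(w)+2\Gamma/n$. Then $L(w)\ge16B/n$. Given $S$, the variable $\wh L'(w)$ has mean $L(w)$ and variance at most $2BL(w)/n$. By Chebyshev's inequality, $\wh L'(w)\ge L(w)/2$ with probability at least $\frac12$, and in that case \eqref{eq:ghost} fails. Such samples $S$ therefore have probability at most $\delta$.
\end{proof}

\subsection{Properties of Gradient Descent on Non-Smooth Objectives}

In place of smoothness we use the shifted comparator of \citet{WBTY24}, which builds on the Perceptron argument of \citet{Nov62}.

\begin{lemma}\label{lem:gd}
Let $\ell\in\mathcal L_G$ and let $r$ be admissible. For every $t\le T$ we have $w_t=\sum_ia_{t,i}z_i$ with $a_{t,i}=\frac\eta n\sum_{s<t}|\ell'(w_s\cdot z_i)|$, and
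\[
\|w_t\|\le\frac{3\bar r}{\gamma},\qquad\sum_ia_{t,i}\le\frac{3\bar r}{\gamma^2},\qquad\frac1T\sum_{s=1}^T\wh L(w_s)\le\frac{3\bar r^2}{2\gamma^2\eta T}.
\]
\end{lemma}

\begin{proof}
The expansion of $w_t$ holds because $\ell'\le0$. Let $g_t=(w_t-w_{t+1})/\eta$ and $\mu_t=\frac1n\sum_i|\ell'(w_t\cdot z_i)|$. Then $\|g_t\|^2\le G\mu_t$ and $g_t\cdot w^*\le-\gamma\mu_t$. Put $u=\gamma^{-1}(r+\eta G/2)\,w^*$. By convexity and $\wh L(rw^*/\gamma)\le\ell(r)$,
\[
g_t\cdot(u-w_t)\le\ell(r)-\wh L(w_t)-\tfrac12\eta G\mu_t .
\]
It follows that $\|w_{t+1}-u\|^2\le\|w_t-u\|^2+2\eta(\ell(r)-\wh L(w_t))$. Summing, for $t\le T+1$,
\[
\|w_t-u\|^2+2\eta\sum_{s<t}\wh L(w_s)\le\|u\|^2+2\eta T\ell(r)\le3\bar r^2/\gamma^2 .
\]
This gives the first and third bounds. The second follows from $\gamma\sum_ia_{t,i}\le w_t\cdot w^*\le\|w_t\|$.
\end{proof}

The first two bounds hold, by the same proof, when each step averages over an arbitrary mini-batch. Proposition~\ref{prop:uc} therefore also applies to multi-pass SGD in any order.

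\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
By Lemma~\ref{lem:gd}, every convex combination of $w_1,\dots,w_T$ is covered by Proposition~\ref{prop:uc} with $A=3\bar r/\gamma^2$ and $B=3\bar r/\gamma$. Both $\bar w_T$ and the best iterate have empirical risk at most $3\bar r^2/(2\gamma^2\eta T)$. The theorem follows with $K=3K_1$.
\end{proof}

For the hinge loss, each step taken from a point of positive empirical risk adds at least $\eta/n$ to $\sum_ia_{t,i}$. GD thus comes to rest at zero empirical risk within $3\bar rn/(\gamma^2\eta)$ steps. From then on, Theorem~\ref{thm:upper} covers the last iterate as well.

\section{Risk Lower Bounds}\label{sec:lower}

Throughout this section, $\ell$ is the hinge loss.

\begin{theorem}\label{thm:lower}
There are universal constants $c>0$ and $n_0$ such that the following holds. Let $n\ge n_0$, $\gamma\le\frac1{16}$ and $\eta\le1$ satisfy $\eta\gamma\ge n^{-1/150}$, and let $T\ge1/(\gamma^2\eta)$. There is a distribution satisfying Assumption~\ref{ass} for which both $w=\bar w_T$ and $w=w_T$ have
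\[
\E L(w)\ge c\,\Big(\frac1{\gamma^2\eta T}+\frac{\log n}{\gamma^2n}\Big).
\]
\end{theorem}

Integrating Theorem~\ref{thm:upper} over $\delta$ gives the matching upper bound on $\E L(\bar w_T)$. The iterates for the loss $G\max\{0,r-u\}$ with step size $\eta$ are $r$ times the iterates for the hinge loss with step size $\eta G/r$. Hence the dependence of \eqref{eq:ours} on $G$ and $r$ is tight too. Some polynomial lower bound on $\eta$ is necessary, since the logarithm disappears for $\eta\le1/n^2$ (Appendix~\ref{app:smooth}).

We treat the two terms separately, starting with the one that dominates for large $T$.

\begin{lemma}\label{lem:big}
Let $n,\gamma,\eta$ be as in Theorem~\ref{thm:lower}, and let $N=\lfloor n^{1/60}\rfloor$. There is a distribution satisfying Assumption~\ref{ass} such that, with probability at least $\frac12$, for all $T\ge n/N$,
\[
\min\{L(\bar w_T),L(w_T)\}\ge c_1\frac{\log n}{\gamma^2n},
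\]
where $c_1>0$ is a universal constant.
\end{lemma}

The distribution contains an array of rare examples, which we call \emph{cells}. Each has mass about $\log n/n$, and the sample misses some cell in every row. It also contains frequent examples, which we call \emph{instructions}. Instructions are positively correlated, so an update on one of them raises the margins of all. One further example, the \emph{driver}, slowly lowers all of these margins. As a result, GD only ever updates on the instruction that is closest to violating the margin. This lets us run a greedy program.

The program visits the rows in turn and lowers the margin of one missing cell in each. Instructions tied to a single cell are too numerous to have much mass, so their steps are too short to amplify the faint signal that the cell is missing. The amplification is done by a small pool of heavier instructions, which all rows share. Two cyclic counters of coprime lengths record the current row.

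\paragraph{The program.}
We take $n_0$ large. Then $N$ exceeds any universal constant that we need, and $\eta^2\gamma^2\ge1/N$. Set
\[
P=N^3,\qquad R=N^6,\qquad\sigma=\tfrac1{100},\qquad\nu=N^{-3},\qquad\tau=\sigma\nu,\qquad\Delta=N^{-14}.
\]
The cells are the pairs $(k,i)$ with row $k\in\{0,\dots,R-1\}$ and column $i\in[N]$. The state space has an orthonormal basis consisting of
\[
a_j\ (j\in\Z_P),\qquad b_j\ (j\in\Z_{P+1}),\qquad h,\qquad x_i\ (i\in[N]),\qquad e_{k,i}\ \text{(one for each cell)}.
\]
Subscripts of $a$ and $b$ are read modulo $P$ and $P+1$, respectively. An instruction $y$ has a direction $u_y$, an offset $c_y$ and a length $s_y$. Its \emph{score} in state $v$ is $f_y(v)=u_y\cdot v+c_y$, and executing it adds $s_yu_y$ to $v$. The instructions are the following, where $(k,i)$ ranges over the cells, $j\in\Z_P$ for $\Load$, and $j\in\Z_{P+1}$ for $\Clear$.
\begin{center}\small
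\begin{tabular}{llll}
\toprule
$y$&$u_y$&$c_y$&$s_y$\\
\midrule
$\Probe(k,i)$&$e_{k,i}-\sigma(a_k+b_k+2x_i)$&$2\sigma-i\Delta$&$\nu$\\
$\Load(j,i)$&$-(1-\tau)a_j-h+(1+\sigma)a_{j+1}+(1+\sigma+2\tau)x_i$&$2-\tau+\Delta$&$1$\\
$\Write(k,i)$&$-a_{k+1}-b_k-x_i-e_{k,i}$&$\frac52-2\sigma-\tau+\nu$&$\tau$\\
$\Clear(j,i)$&$-(1-\sigma-\tau)b_j-x_i+b_{j+1}+h$&$\frac12+(1-\sigma-\tau)^2-\tau$&$1$\\
$\Halt$&$0$&$0$&$\nu$\\
\bottomrule
\end{tabular}
\end{center}
Note that $\|u_y\|^2\le5$, and that the lengths of all instructions sum to at most $4N^4$.

Let $U$ be a set of cells that meets every row, and let $i_k=\max\{i:(k,i)\in U\}$. The \emph{schedule} executes, for $k=0,\dots,R-1$,
\[
\Probe(k,i_k),\qquad\Load(k,i_k),\qquad\Write(k,i_k)\text{ repeated }1/\nu\text{ times},\qquad\Clear(k,i_k),
\]
and then executes $\Halt$ forever. The states that it visits, starting from $\vin=a_0+b_0+h$, are the \emph{ideal states}.

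The set $U$ will consist of the missing cells, and the sampled cells will perturb the state. A \emph{trace} is a vector $\zeta=\sum\zeta_{k,i}e_{k,i}$ with $\zeta_{k,i}=0$ on $U$ and $0\le\zeta_{k,i}\le2\nu$ off $U$. It is \emph{complete} if $\zeta_{k,i}\ge(N+1)\Delta$ off $U$. The next lemma says that choosing the lowest score reproduces the schedule. It is verified in Appendix~\ref{app:lower}.

\begin{lemma}\label{lem:program}
\begin{enumerate}[nosep,label=(\roman*)]
\item For every trace $\zeta$, all instructions have score at least $-N\Delta$ at $\vin+\zeta$.
\item Let $v$ be an ideal state and $\zeta$ a complete trace. At $v+\zeta$, the next scheduled instruction has a score lower by at least $\Delta$ than that of any other instruction.
\item In every ideal state, the coordinates $e_{k,i}$ with $(k,i)\notin U$ vanish. In the final ideal state, each coordinate $e_{k,i_k}$ equals $\nu-\sigma$.
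\end{enumerate}
\end{lemma}

\paragraph{The distribution.}
There is one example for each instruction and each cell, and two more named $\Bulk$ and $\Driver$. For a cell $y=(k,i)$, put $u_y=e_{k,i}$ and $c_y=-\nu$, and define $f_y$ as above. Example $y$ is $z_y=\hat z_y/\theta_y$, where
\[
\hat z_{\Bulk}=(2\gamma,\tfrac12,0),\qquad\hat z_{\Driver}=(2\gamma,-\tfrac12,0),\qquad\hat z_y=(2\gamma,\tfrac12,\tfrac18u_y)\quad\text{for all other }y .
\]
The scalars $\theta_y$ implement the offsets. They also compensate for the first $t_0$ steps, during which GD updates on the whole sample. Define
\[
\rho_0=\eta(4\gamma^2+\tfrac14),\qquad t_0=\lceil1/\rho_0\rceil+1,\qquad\theta_{\Bulk}=\sqrt{(t_0-\tfrac34)\rho_0},\qquad\rho=\rho_0/\theta_{\Bulk},\qquad\theta=(t_0-\tfrac12)\rho .
\]
Then $t_0\le6/\eta$, $\theta_{\Bulk}=(t_0-\frac34)\rho\in[1,1.2]$ and $\eta/5\le\rho\le\eta/3$. Put
\[
\kappa=\frac1{100\gamma^2R}\in\big[N^{-6},\ \eta^2N^{-5}/100\big],\qquad V_0=t_0\sum_{\text{instructions }y}s_yu_y .
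\]
Let $\theta_{\Driver}=1$, and for instructions and cells let
\[
\theta_y=\theta+\frac\kappa{64}\big(u_y\cdot(V_0-\vin)-c_y\big).
\]
Since $|u_y\cdot V_0|\le120N^4/\eta$, these satisfy $|\theta_y-\theta|\le\eta/N$, and so $\theta_{\Bulk}\le\theta_y\le2$. Thus Assumption~\ref{ass} holds with $w^*=(1,0,0)$. The probabilities are
\[
p_y=\frac{\kappa\theta_ys_y}{\eta}\ \text{ for instructions},\qquad p_y=\frac{\log N}{2n}\ \text{ for cells},\qquad p_{\Driver}=\frac{N^9}n .
\]
They sum to at most $\eta/(4N)$, and $\Bulk$ receives the remaining mass.

Let $\hat p_y$ be the frequency of $y$ in the sample, and let $U$ be the set of cells with $\hat p_y=0$. The following routine estimate is also proved in Appendix~\ref{app:lower}.

\begin{lemma}\label{lem:event}
With probability at least $\frac12$, all of the following hold: (a) $|\hat p_y-p_y|\le N^{-21}p_y$ for every instruction $y$; (b) $N^9/2\le n\hat p_{\Driver}\le2N^9$; (c) at most $N^8$ of the sampled examples are cells; (d) $U$ meets every row.
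\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:big}]
Fix a sample as in Lemma~\ref{lem:event}. The rest of the argument is deterministic. Call a sampled example $y$ \emph{active} at time $t$ if $w_t\cdot\hat z_y<\theta_y$. With $\hat s_y=\eta\hat p_y/(\kappa\theta_y)$, the update is
\[
w_{t+1}=w_t+\kappa\sum_{y\text{ active}}\hat s_y\hat z_y .
\]
For instructions, $|\hat s_y-s_y|\le N^{-21}s_y$. Put $\omega=32\eta N^9/(\kappa n)\le32N^{-45}$. Then
\begin{equation}\label{eq:steps}
16\,\hat s_{\Driver}\le\omega,\qquad\hat s_y\ge\frac{\omega}{64N^9}\ \text{ for each sampled cell},\qquad\sum_{\text{cells }y}\hat s_y\le N^{-46}.
\end{equation}
Let $w_t'$ be the third block of $w_t$, and let $m_t=w_t\cdot\hat z_{\Bulk}$. Define the \emph{state} and the \emph{level} of GD by
\[
v_t=\frac8\kappa w_t'-V_0+\vin,\qquad\lambda_t=\frac{64}\kappa(\theta-m_t).
\]
For every instruction or cell $y$, the choice of $\theta_y$ gives
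\begin{equation}\label{eq:deficit}
\theta_y-w_t\cdot\hat z_y=\frac\kappa{64}\big(\lambda_t-f_y(v_t)\big).
\end{equation}
So a sampled instruction or cell is active exactly when its score is below the level, and it then adds $\hat s_yu_y$ to the state. The examples $\Bulk$ and $\Driver$ do not change the state.

\emph{Step 1: the first $t_0$ steps.} The examples other than $\Bulk$ have total frequency at most $\eta/N$. If all sampled examples are active during the first $t\le t_0$ steps, then $\|w_{t+1}-t\eta z_{\Bulk}\|\le2t\eta\cdot\eta/N\le12\eta/N$. Hence
\[
|w_{t+1}\cdot\hat z_y-t\rho|\le12\eta/N\quad\text{for }y\ne\Driver,\qquad w_{t+1}\cdot\hat z_{\Driver}\le12\eta/N .
\]
For $t\le t_0-1$ these margins are below their thresholds $\theta_y$. By induction, all sampled examples are active during the first $t_0$ steps. At time $t_0+1$ only the driver is active, and $m_{t_0+1}\ge\theta+\rho/4$, which gives $\lambda_{t_0+1}\le-1$.

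\emph{Step 2: GD is greedy.} We claim that
\begin{equation}\label{eq:greedy}
\lambda_t\le f_y(v_t)+\omega\qquad\text{for all instructions $y$ and all }t>t_0 .
\end{equation}
This holds at time $t_0+1$. Any two vectors $\hat z_y$ other than $\hat z_{\Driver}$ have inner product at least $\frac14-\frac5{64}>\frac18$. Their inner product with $\hat z_{\Driver}$ lies in $[-\frac14,0]$. By \eqref{eq:deficit} and \eqref{eq:steps}, an update on the driver raises each difference $\lambda_t-f_y(v_t)$ by at most $\omega$, and an update on any other example $y'$ lowers it by at least $8\hat s_{y'}$. If no instruction is active, all these differences are nonpositive, so after the step they are at most $\omega$. If an instruction $y'$ is active, none of them increases, because $8\hat s_{y'}\ge4\tau\ge\omega$. This proves \eqref{eq:greedy}.

Taking $y=\Halt$, we see that $\lambda_t\le\omega$ for $t>t_0$, and that the level rises by at most $\omega$ per step. In particular $m_t\ge\theta-\kappa\omega/64>\theta_{\Bulk}\ge1$, so $\Bulk$ is never active again.

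\emph{Step 3: GD follows the schedule.} Write $v_t=\bar v_t+\zeta_t+\xi_t$. Here $\zeta_t$ is the sum of $\hat s_yu_y$ over all earlier updates on cells, and $\xi_t$ is the sum of $(\hat s_y-s_y)u_y$ over all earlier updates on instructions. We show by induction on $t>t_0$ that
\begin{itemize}[nosep]
\item the instructions active at times $t_0+1,\dots,t-1$ were active one at a time and form an initial part of the schedule, so that $\bar v_t$ is the corresponding ideal state;
\item $\zeta_t$ is a trace.
\end{itemize}
At time $t_0+1$ we have $\bar v_t=\vin$ by the definition of $V_0$, and $\zeta_t$ is a trace because $t_0N^{-46}\le2\nu$.

Assume both claims up to time $t$. The lengths in the schedule before $\Halt$ sum to $(2+\sigma+\nu)R$. Those in the first $t_0$ steps sum to at most $4N^4t_0\le R/2$. Since $u_{\Halt}=0$, every instruction or cell $y$ satisfies
\begin{equation}\label{eq:error}
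|u_y\cdot\xi_t|\le5\cdot3R\cdot N^{-21}\le\Delta/4 .
\end{equation}
By Lemma~\ref{lem:program}(iii), the score of a sampled cell $y$ is within $\Delta/4$ of $(\zeta_t)_y-\nu$. If this cell is active, then $(\zeta_t)_y<\nu+\omega+\Delta/4$. By \eqref{eq:steps}, $\zeta_{t+1}$ is again a trace.

Suppose that the level has not exceeded $-\nu/4$ at any of the times $t_0+1,\dots,t$. Then Lemma~\ref{lem:program}(i) and \eqref{eq:error} show that no instruction has been active at any of these times, since $(N+1)\Delta<\nu/4$.

Otherwise, before first exceeding $-\nu/4$, the level spent at least $\nu/(4\omega)-1\ge\nu/(8\omega)$ steps in $(-\nu/2,-\nu/4]$. At each of these steps, every sampled cell whose trace coordinate was below $\nu/4$ was active. Trace coordinates never decrease, so by \eqref{eq:steps} every sampled cell $y$ has
\[
(\zeta_t)_y\ge\min\Big\{\frac\nu4,\ \frac{\nu}{512N^9}\Big\}\ge(N+1)\Delta .
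\]
Thus $\zeta_t$ is complete. Let $y^*$ be the next scheduled instruction. By Lemma~\ref{lem:program}(ii), \eqref{eq:error} and \eqref{eq:greedy}, every other instruction $y$ has
\[
f_y(v_t)\ge f_{y^*}(v_t)+\Delta/2\ge\lambda_t-\omega+\Delta/2>\lambda_t .
\]
So $y^*$ is the only instruction that can be active. This completes the induction.

\emph{Step 4: the program finishes.} Let $T_1\le\infty$ be the first time after $t_0$ at which $\Halt$ is active. Let $D_t$ be the coefficient of $\hat z_{\Driver}$ accumulated in $w_t$, and let $A_t$ be the sum of the coefficients of all other $\hat z_y$. For $t_0<t\le T_1$, Step 3 gives
\[
A_t\le t_0\eta+\kappa(2.1R+2\nu NR)\le6+\frac{0.022}{\gamma^2}\le\frac1{20\gamma^2}.
\]
Since $m_t=4\gamma^2(A_t+D_t)+\frac14(A_t-D_t)\ge1$, we have $D_t\le2A_t$. It follows that
\[
w_t\cdot\hat z_{\Driver}=8\gamma^2(A_t+D_t)-m_t\le\tfrac15 .
\]
The driver is therefore active at all times $t\le T_1$, so $(t-1)\eta N^9/(2n)\le D_t\le1/(10\gamma^2)$. Using $1/(\gamma^2\eta)\le N$, we conclude that
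\begin{equation}\label{eq:T1}
T_1\le n/N^8,\qquad\|w_t\|\le A_t+D_t\le1/\gamma^2\quad\text{for }t\le T_1 .
\end{equation}

\emph{Step 5: the damage persists.} For $t\ge T_1$, the state $\bar v_t$ is the final ideal state. Apart from the driver, only $\Halt$ and the sampled cells can be active. Their scores exceed $-2\nu$, so the level can fall only when $\lambda_t>-2\nu$. It then falls by at most $64(4\gamma^2+\frac14)(\hat s_{\Halt}+N^{-46})\le34\nu$. Since $\lambda_{T_1}>0$, we get $\lambda_t\ge-36\nu$ for all $t\ge T_1$.

Let $y=(k,i_k)$ be one of the $R$ missing cells that the program selected. By Lemma~\ref{lem:program}(iii) and \eqref{eq:error}, its score is at most $-\sigma+\Delta/4$. Hence $\lambda_t-f_y(v_t)\ge\sigma/2$, and \eqref{eq:deficit} gives
\[
1-w_t\cdot z_y\ge\kappa\sigma/256\qquad\text{for all }t\ge T_1 .
\]
If $T\ge n/N$, then $T_1/T\le N^{-7}$. By \eqref{eq:T1} and $1/\gamma^2=100N^6\kappa$,
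\[
1-\bar w_T\cdot z_y\ge(1-N^{-7})\frac{\kappa\sigma}{256}-\frac{100\kappa}N\ge\frac{\kappa\sigma}{512}.
\]
Summing over the $R$ selected cells, both $L(w_T)$ and $L(\bar w_T)$ are at least
\[
R\cdot\frac{\log N}{2n}\cdot\frac{\kappa\sigma}{512}=\frac{\sigma\log N}{102400\,\gamma^2n}\ge c_1\frac{\log n}{\gamma^2n}.\qedhere
\]
\end{proof}

The term that dominates for small $T$ follows from a standard rare-example argument, as in \citet{Shamir21} and \citet{SK23}.

\begin{lemma}\label{lem:small}
Let $\gamma\le\frac12$ and $T\ge1/(\gamma^2\eta)$. There is a distribution satisfying Assumption~\ref{ass} for which both $w=\bar w_T$ and $w=w_T$ have $\E L(w)\ge1/(16\gamma^2\eta T)$.
\end{lemma}

\begin{proof}
Draw $z'=(0,2\gamma)$ with probability $p=1/(8\gamma^2\eta T)$, and $(2\gamma,0)$ otherwise. The vector $w^*=(1,1)/\sqrt2$ has margin at least $\gamma$. If $z'$ has frequency $\hat p$ in the sample, then $w_t\cdot z'\le4\gamma^2\eta T\hat p$ for all $t\le T$. So $\E[w\cdot z']\le\frac12$, and $\E L(w)\ge p\,\E[1-w\cdot z']\ge p/2$.
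\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $1/(\eta T)\ge\log n/n$, apply Lemma~\ref{lem:small}. Otherwise $T>n/\log n\ge n/N$ for large $n_0$, and Lemma~\ref{lem:big} applies. In either case the expected risk is at least a universal constant times the larger of the two terms.
\end{proof}

\appendix

\section{Upper Bound for Smooth Losses and for Very Small Steps}\label{app:smooth}

For comparison, we record what the stability arguments of \citet{HRS16} and \citet{BFGT20} give when they are combined with Lemma~\ref{lem:gd}.

\begin{proposition}\label{prop:stab}
Let $\ell\in\mathcal L_G$ and let $r$ be admissible. Then
\[
\E L(\bar w_T)\le\frac{3\bar r^2}{2\gamma^2\eta T}+\frac{6G\bar r}{\gamma^2n}+\frac{G\sqrt{12\eta G\bar r}}{\gamma}.
\]
If $\ell$ is also $\beta$-smooth and $\eta\le2/\beta$, the last term can be dropped.
\end{proposition}

\begin{proof}
Replace $z_i$ by an independent copy, and mark the quantities of the new run with a tilde. Let $g_t$ and $\tilde g_t$ be the subgradients of the common part $F(w)=\frac1n\sum_{j\ne i}\ell(w\cdot z_j)$ that the two runs use. Subgradients are monotone, so with $b_t=\eta\|g_t-\tilde g_t\|$,
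\[
\|w_{t+1}-\tilde w_{t+1}\|\le\sqrt{\|w_t-\tilde w_t\|^2+b_t^2}+(a_{t+1,i}-a_{t,i})+(\tilde a_{t+1,i}-\tilde a_{t,i}).
\]
In the smooth case the map $w\mapsto w-\eta\nabla F(w)$ is nonexpansive, and the same inequality holds with $b_t=0$. By induction, for $t\le T$,
\[
\|w_t-\tilde w_t\|\le\Big(\sum_{s<T}b_s^2\Big)^{1/2}+a_{T,i}+\tilde a_{T,i}.
\]
Lemma~\ref{lem:gd} gives $\sum_{s<T}b_s^2\le2\eta G\sum_j(a_{T,j}+\tilde a_{T,j})\le12\eta G\bar r/\gamma^2$. By symmetry it also gives $\E a_{T,i}=\E\tilde a_{T,i}\le3\bar r/(\gamma^2n)$. Since $z_i$ is independent of the second run, $\E[L(\bar w_T)-\wh L(\bar w_T)]$ is at most $G$ times the expected distance between the two averages. Adding the bound on $\wh L(\bar w_T)$ from Lemma~\ref{lem:gd} finishes the proof.
\end{proof}

Consider the loss that equals $0$ for $u\ge1$, equals $(1-u)^2/2\eta$ on $[1-\eta,1]$, and equals $1-u-\eta/2$ for $u\le1-\eta$. It is $1/\eta$-smooth and differs from the hinge loss by at most $\eta/2$. For $\eta\le1$, Proposition~\ref{prop:stab} bounds its expected risk by $O(1/(\gamma^2\eta T)+1/(\gamma^2n))$. It gives the same bound for the hinge loss itself when $\eta\le1/n^2$.

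\section{Proofs of Section~\ref{sec:lower}}\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:program}}

\begin{proof}
Let $M=1/\nu$ and $E_k=(\nu-\sigma)\sum_{k'<k}e_{k',i_{k'}}$. In round $k$, with $i=i_k$, the ideal states are
\begin{align*}
v^0&=E_k+a_k+b_k+h,\\
v^1&=E_k+(1-\tau)(a_k+b_k)+h-2\tau x_i+\nu e_{k,i},\\
v^{2,m}&=E_k+(1+\sigma-m\tau)(a_{k+1}+x_i)+(1-\tau-m\tau)b_k+(\nu-m\tau)e_{k,i}\qquad(0\le m\le M).
\end{align*}
Indeed, $\Probe$ takes $v^0$ to $v^1$, $\Load$ takes $v^1$ to $v^{2,0}$, and each $\Write$ increases $m$ by one. Since $M\tau=\sigma$, the instruction $\Clear$ takes $v^{2,M}$ to the state $v^0$ of round $k+1$. The final state is $v^0$ with $k=R$. This proves (iii).

We use the following fact twice. If $k,k'\in\{0,\dots,R\}$ agree modulo both $P$ and $P+1$, then $k=k'$, because $R<P(P+1)$. All scores below are evaluated after adding a trace $\zeta$ to the ideal state.

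\emph{Rounded scores.} Set $\sigma,\nu,\tau,m\tau,\Delta$ and $\zeta$ to zero in the states, directions and offsets. This changes each coordinate of a state or a direction by at most $2\sigma$, and each offset by at most $3\sigma$. A direction has at most four nonzero entries, so each score changes by at most $4(2\sigma+2\sigma(1+2\sigma))+3\sigma<\frac15$. The states $v^0$ and $v^1$ round to $a_k+b_k+h$, and $v^{2,m}$ rounds to $a_{k+1}+b_k+x_i$. The rounded scores are as follows.
\begin{center}\small
\begin{tabular}{lll}
\toprule
&at $v^0$ and $v^1$&at $v^{2,m}$\\
\midrule
$\Probe$, $\Halt$&$0$&$0$\\
$\Load(j,i')$&$0$ if $j\equiv k$; otherwise $\ge1$&$\ge1$\\
$\Write(k',i')$&$\ge\frac12$&$-\frac12$ if $(k',i')=(k,i)$; otherwise $\ge\frac12$\\
$\Clear(j,i')$&$\ge\frac32$&$-\frac12$ if $j\equiv k$ and $i'=i$; otherwise $\ge\frac12$\\
\bottomrule
\end{tabular}
\end{center}
It remains to compare the instructions that tie for the lowest rounded score.

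\emph{State $v^0$.} The score of $\Halt$ is $0$, and that of each $\Load(k,i')$ is $\Delta$. For $k'\ne k$, the state contains at most one of $a_{k'}$ and $b_{k'}$, and its coordinate $e_{k',i'}$ is at least $\nu-\sigma$. So $\Probe(k',i')$ has score at least
\[
2\sigma-N\Delta+(\nu-\sigma)-\sigma=\nu-N\Delta\ge\Delta .
\]
For $k=R$, this shows that $\Halt$ is lowest by at least $\Delta$. For $k<R$, the instruction $\Probe(k,i')$ has score $\zeta_{k,i'}-i'\Delta\ge-N\Delta$, and the case $k=0$ proves (i). If $\zeta$ is complete, this score is at least $\Delta$ off $U$ and equals $-i'\Delta$ on $U$. Hence $\Probe(k,i_k)$ is lowest by at least $\Delta$.

\emph{State $v^1$.} The directions of any two probes have a nonnegative inner product, so all probes still have score at least $-N\Delta$. The score of $\Load(k,i')$ is
\[
\Delta+\tau(1-\tau)-2\tau(1+\sigma+2\tau)\,\mathbf 1\{i'=i\}.
\]
This is positive for $i'\ne i$. For $i'=i$ it is at most $\Delta-\tau\le-(N+1)\Delta$. Hence $\Load(k,i)$ is lowest by at least $\Delta$.

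\emph{States $v^{2,m}$.} Since $\zeta_{k,i}=0$, the scores of $\Write(k,i)$ and $\Clear(k,i)$ are, respectively,
\[
-\tfrac12-4\tau(M-m)\qquad\text{and}\qquad-\tfrac12-\tau-(2-\sigma-\tau)\,\tau(M-m).
\]
For $m<M$ the first is lower by at least $\tau$. For $m=M$ the second is lower by $\tau$. As $\tau\ge\Delta$, this proves (ii).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:event}}

\begin{proof}
There are at most $3N^7$ instructions, each with $p_y\ge\kappa\tau\ge N^{-10}$, and $n\ge N^{60}$. By the multiplicative Chernoff bound, (a) fails with probability at most $6N^7e^{-N^8/3}$, and (b) fails with probability at most $2e^{-N^9/12}$. The expected number of sampled examples that are cells is $\frac12N^7\log N$. By Markov's inequality, (c) fails with probability at most $\log N/(2N)$.

A given cell is missing with probability $(1-\frac{\log N}{2n})^n\ge N^{-3/4}$. Multinomial counts are negatively associated \citep{DR98}, so the probability that several of them are all positive is at most the product of the individual probabilities. A given row is therefore fully sampled with probability at most $(1-N^{-3/4})^N\le e^{-N^{1/4}}$, and (d) fails with probability at most $N^6e^{-N^{1/4}}$. All four failure probabilities tend to zero as $N\to\infty$.
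\end{proof}

\end{document}
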